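# Uncertain Imputation without Structural Assumptions: Exact Worst-Case Coverage and Valid Re-weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertain imputation (UI), introduced by Feldman, Bates and Romano, calibrates a conformal predictor on corrupted data by replacing each corrupted label with a prediction plus a resampled residual. Its $1-\alpha$ guarantee rests on three structural assumptions: an additive model, an independent regression error, and a peaked label density. We determine the exact worst-case coverage of UI when these assumptions are dropped on an arbitrary part of the population. The result holds for every level, every corruption probability and every widening of the interval, and it contains the original guarantee as a special case. With no structural assumption, UI covers with probability at least $1-2\sqrt\alpha$, and tripling a constant-width interval raises this to $1-2\alpha$. In between, the worst case is an explicit step function of the widening factor. We then give a re-weighted UI that attains $1-\alpha$ in finite samples with none of the three assumptions, and we characterize the weights for which it is valid. The main tool is a sharp decoupling inequality.

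## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns any regression model into intervals with a prescribed coverage rate, provided the calibration labels can be trusted. In practice some labels are missing or noisy, and discarding them biases the calibration. Feldman, Bates and Romano (2025) address this with *privileged information* (PI), meaning features that are recorded for the training samples but not at test time. Their method, *uncertain imputation* (UI), predicts each corrupted label from the features and the PI, and adds a residual drawn at random given the PI.

Drawing the residual afresh destroys its dependence on the features, and this can cost coverage. Suppose that, for every value of the PI, the prediction $G$ is uniform on $[-1,1]$ and the label is $2G$, as might happen with an over-regularized model. Remove half of the labels at random. An interval $[-t,t]$ that misses a fraction $u$ of the true labels misses only a fraction $u^2$ of the imputed ones. Aiming at 90%, UI therefore settles at $(u+u^2)/2=0.1$. It covers 83% of the test labels, even though it samples from the exact residual distribution.

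The validity theorem of Feldman et al. (2025, Theorem 4) rules this out through structural assumptions that are hard to meet. They report that its independence condition does not hold exactly on real data (their Appendix F.5). Its density condition forces the interval at $x$ to contain a median of $Y$ given $X=x,Z=z$ for every $z$. No bounded interval does so in their own synthetic model, where the PI shifts the label without bound. This leads to our question: what does UI guarantee without these assumptions, and how can the nominal rate be restored?

### 1.1 Our contribution

First, we prove a finite-sample coverage bound for UI in which the structural assumptions may fail on any set of PI values (Theorem 2). The bound equals $1-\alpha$ when they hold everywhere, and it needs only a weakened density condition for this. We show that the bound cannot be improved, for any level, corruption probability or widening of the interval (Theorem 3).

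Second, we introduce *re-weighted UI*, which counts imputed scores more heavily than clean ones. It attains $1-\alpha$ coverage with no structural assumption and no knowledge of the corruption probabilities. We give a necessary and sufficient condition on its weights (Theorem 4).

Finally, when the residual distribution is constant on known clusters of the PI, we replace exact knowledge of that distribution by a finite reference set, at no loss of coverage. We also extend the $1-2\alpha$ guarantee to vector-valued labels.

### 1.2 Problem setup

The samples $(X_i,Y_i,\tilde Y_i,Z_i,M_i)$, $i=1,\dots,n+1$, are i.i.d. and take values in standard Borel spaces. Here $X_i$ are the features, $Y_i\in\mathbb R$ is the clean label, $Z_i\in\mathcal Z$ is the PI, and $M_i\in\{0,1\}$ indicates corruption. For $i\le n$ we observe $(X_i,\tilde Y_i,Z_i,M_i)$, where $\tilde Y_i=Y_i$ if $M_i=0$. For the test sample, written without an index, we observe only $X$. The target coverage is $1-\alpha\in(0,1)$.

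As in Feldman et al. (2025), we assume throughout that
$$(X,Y)\perp M\mid Z .$$
The corruption probability $p(z)=\mathbb P(M=1\mid Z=z)$ is unknown and may equal one. Two models, $\hat f(x)$ and $\hat g(x,z)$, are fitted on separate data and treated as fixed. We write
$$G=\hat g(X,Z),\qquad E=Y-G,\qquad K(\cdot\mid z)=\text{the law of }E\text{ given }Z=z .$$

## 2 Background and related work

### 2.1 Conformal prediction

Let $\mathcal S(x,y)$ be a score, such as the absolute residual $|y-\hat f(x)|$. Split conformal prediction takes $Q$ to be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest value among the $n$ calibration scores and $+\infty$. It returns $\{y:\mathcal S(x,y)\le Q\}$. If the calibration and test scores are exchangeable, this set covers with probability at least $1-\alpha$ (Vovk et al., 2005).

### 2.2 Uncertain imputation

UI draws independent residuals $E_i'\sim K(\cdot\mid Z_i)$ and sets
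$$\bar Y_i=\begin{cases}Y_i,&M_i=0,\\ G_i+E_i',&M_i=1.\end{cases}$$
It then applies split conformal prediction to the scores $\bar S_i=\mathcal S(X_i,\bar Y_i)$. Like its authors, we suppose that the output is a nonempty closed interval $C(x)=[a(x),b(x)]$.

**Theorem 1** (Feldman et al., 2025, Theorem 4). *Suppose that:*

1. *$Y=g^*(X,Z)+\varepsilon$ with $\varepsilon\perp X\mid Z$;*
2. *the error $R=\hat g(X,Z)-g^*(X,Z)$ is independent of $(g^*(X,Z),C(X))$ given $Z$;*
3. *for all $(x,z)$ of positive density and all $v>0$, the density $f_{x,z}$ of $Y$ given $X=x,Z=z$ satisfies $f_{x,z}(b(x)+v)\le f_{x,z}(b(x)-v)$ and $f_{x,z}(a(x)-v)\le f_{x,z}(a(x)+v)$.*

*Then $\mathbb P(Y\in C(X))\ge1-\alpha$.*

The proof views an imputed label as a clean label plus symmetric noise, building on Einbinder et al. (2024). We use the same representation wherever the first two assumptions hold. We know of no other coverage guarantee for UI.

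### 2.3 Conformal prediction with missing labels

Other methods require different information. Weighted and privileged conformal prediction (Tibshirani et al., 2019; Feldman and Romano, 2024) need the corruption probabilities. Doubly and multiply robust calibration (Yang et al., 2024; Paul et al., 2025) needs overlap, together with an accurate estimate of either these probabilities or the conditional law of the *score*. When the PI takes few values, each with many clean labels, group-weighted calibration applies (Bhattacharyya and Barber, 2024).

Knowledge of $K$ supplies none of this. For instance, $K$ may be the same for all $z$, and so be available from pooled clean residuals, while $p$ and the law of the score vary arbitrarily with $z$. Appendix B discusses the probability inequalities closest to ours.

## 3 Methods

We first analyze UI as it stands, allowing its interval to be widened. We then use the analysis to restore the nominal rate.

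### 3.1 How much coverage can UI lose?

Let $w$ be an upper bound on the widths $b(x)-a(x)$, computed from the calibration data. For $\theta\ge0$, define the widened interval
$$C_\theta(x)=[\,a(x)-\theta w,\ b(x)+\theta w\,],$$
with $0\cdot\infty=0$. Thus $C_0$ is UI itself. For the absolute residual score we take $w=2Q$, and $C_\theta$ stretches the interval by the factor $1+2\theta$.

The worst-case coverage depends on $\theta$ only through
$$N=\text{the largest integer with }N\theta<1\qquad(N=\infty\text{ if }\theta=0).$$
Define
$$\kappa(k,k')=\frac{2k}{k+1}+\frac{2k'}{k'+1},\qquad \kappa_N=\kappa(\lceil N/2\rceil,\lfloor N/2\rfloor),\qquad\kappa_\infty=4 .$$
The sequence $\kappa_0,\kappa_1,\dots$ begins $0,1,2,\frac73,\frac83$. Put $t_N=1-\sqrt{1-\kappa_N/\kappa_{N+2}}$, and for $u\in[0,1]$ let
$$\Phi_0(u)=\frac u2,\qquad \Phi_N(u)=\frac{u^2-(u-t_N)_+^2}{\kappa_N}\quad(N\ge1).$$
In particular, $\Phi_\infty(u)=u^2/4$. We will show that an event of probability $u$ on which true labels fall outside $C_\theta$ forces imputed labels outside $C$ with probability at least $\Phi_N(u)$.

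We state the structural assumptions for one PI value at a time. Both conditions below are conditional on $Z=z$.

**(A)** For some function $g^*$, the noise $\varepsilon=Y-g^*(X,z)$ is independent of $X$, and $R=\hat g(X,z)-g^*(X,z)$ is independent of $(g^*(X,z),a(X),b(X))$.

**(B)** Both $T=Y-b(X)$ and $T=a(X)-Y$ satisfy $\mathbb P(0<T\le r)\le\mathbb P(-r<T\le0)$, for every $r>0$ not exceeding the diameter of the support of $R$.

Take any measurable partition of $\mathcal Z$ into a set $\mathcal Z_{AB}$ on which both conditions hold, a set $\mathcal Z_A$ on which (A) holds, and a set $\mathcal Z_\emptyset$ on which nothing is assumed. The choice $\mathcal Z_\emptyset=\mathcal Z$ is always allowed. Define
$$\phi_z(u)=\begin{cases}u,&z\in\mathcal Z_{AB},\\[2pt] \left(\frac12+\frac1{2N+4}\right)u,&z\in\mathcal Z_A,\\[2pt] \Phi_N(u),&z\in\mathcal Z_\emptyset,\end{cases}$$
and, with the supremum taken over measurable $u:\mathcal Z\to[0,1]$,
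$$W=\sup\Big\{\mathbb E\,u(Z):\ \mathbb E\big[(1-p(Z))\,u(Z)+p(Z)\,\phi_Z(u(Z))\big]\le\alpha\Big\}.\tag{1}$$

**Theorem 2** (Coverage of UI). *For every $n$ and every $\theta\ge0$,*
$$\mathbb P\big(Y\in C_\theta(X)\big)\ge1-W .$$

The proof is in Appendix A.2. Theorem 2 contains Theorem 1. Its first two assumptions are (A). Integrating its third over $v\in(0,r)$, and then averaging over $X$ and the calibration data, gives (B). With $\mathcal Z_{AB}=\mathcal Z$ we have $W=\alpha$. Condition (B) asks for less than Theorem 1 does: it needs no density, it is averaged over the features, and it is imposed only up to the scale of the regression error.

The next result shows that $W$ is the exact worst case.

**Theorem 3** (Sharpness). *Fix $\alpha$, $\theta$, a law of $(Z,M)$, a partition of $\mathcal Z$ into three sets, and $\delta>0$. Append an independent uniform variable to the PI, leaving $p$ and the partition unchanged. There exist a model $\hat g$ and a conditional law of $(X,Y)$ that satisfy the hypotheses of Theorem 2, with the score $|y|$ and $w=2Q$, and for which*
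$$\limsup_{n\to\infty}\ \mathbb P\big(Y\in C_\theta(X)\big)\le1-W+\delta .$$

The construction is in Appendix A.3. Solving (1) gives a bound that involves only the total amount of corruption.

**Corollary 1.** *Let $\rho=\mathbb P(M=1,\ Z\notin\mathcal Z_{AB})$. Then*
$$\mathbb P\big(Y\notin C_\theta(X)\big)\le\begin{cases}\rho\,\Phi_N^{-1}(\alpha/\rho),&\alpha\le\rho/\kappa_{N+2},\\[2pt] \alpha+\rho\,(1-1/\kappa_{N+2}),&\text{otherwise.}\end{cases}$$
*If the right side is at most one, it equals $W$ whenever $\mathcal Z_\emptyset=\mathcal Z$ and $p$ takes values in $\{0,1\}$.*

These results have three consequences for constant-width intervals.

- **Unmodified UI** misses with probability at most $2\sqrt{\rho\alpha}$ if $\rho\ge4\alpha$, and at most $\alpha+3\rho/4$ otherwise. Under (A) alone it misses with probability at most $2\alpha$.
- **Tripled UI** misses with probability at most $2\alpha$, with no structural assumption. No larger factor improves this.
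- **Any factor below three** leaves a worst case of $\sqrt{\kappa_N\alpha}\ge\sqrt\alpha$ for small $\alpha$. The guarantee improves only at the factors $1+2/k$, $k=1,2,\dots$

When $p$ takes values in $\{0,1\}$, this loss is not particular to UI. Let the corrupted labels in the examples of Theorem 3 be missing, and form a second distribution by making $E$ independent of $X$ at each PI value with $p=1$. The imputed labels now have the correct law, while $K$ and the law of everything observed are unchanged. So any method with the same inputs whose sets lie inside $C_\theta$ on the second distribution does the same on the first, and loses at least as much there.

### 3.2 Re-weighted uncertain imputation

By Theorem 2 and Jensen's inequality, running UI at level $\Phi_N(\alpha)$ and widening it always gives $1-\alpha$ coverage. This is wasteful when most labels are clean, so we apply the correction to the imputed scores only.

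Fix a stretch $c=1+2\theta$, a weight $\lambda\ge1$ and an offset $\mu\ge0$. If $\theta>0$, we use the absolute residual score. If $\theta=0$, we allow any score for which $\{y:\mathcal S(x,y)\le t\}$ is a nonempty closed interval for all $t\ge0$. Define
$$L_i(t)=\begin{cases}\mathbf 1\{\bar S_i>t\},&M_i=0,\\ \lambda\,\mathbf 1\{c\,\bar S_i>t\}+\mu,&M_i=1,\end{cases}$$
and, with $\inf\emptyset=\infty$,
$$Q^{\rm R}=\inf\Big\{t\ge0:\ \lambda+\mu+\sum_{i=1}^nL_i(t)\le\alpha(n+1)\Big\}.$$
The output is $C^{\rm R}(x)=\{y:\mathcal S(x,y)\le Q^{\rm R}\}$. The method has the same inputs as UI and requires one sort of the scores.

**Theorem 4** (Validity of re-weighted UI). *The guarantee $\mathbb P(Y\in C^{\rm R}(X))\ge1-\alpha$ holds for all $n$, all $\alpha$, all models and all distributions of Section 1.2 if and only if*
$$u\le\lambda\,\Phi_N(u)+\mu\qquad\text{for all }u\in[0,1].\tag{2}$$

The proof is in Appendix A.4. Two simple choices satisfy (2). One is $c=1$ with any $\lambda\ge1$ and $\mu=1/\lambda$. The other is $(c,\lambda,\mu)=(3,2,0)$, which triples each imputed score and counts it twice.

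The triply robust scheme of Feldman et al. (2025, Theorem 5) is a union of three sets. Substituting $C^{\rm R}$ for the UI set therefore removes the structural assumptions from its third alternative as well.

### 3.3 When the residual distribution is unknown

Theorem 1 assumes exact draws from $K$, and so far we have done the same. In practice UI samples from the clean residuals of an independent reference set with the same distribution, within clusters of the PI.

**Proposition 1.**

*(a) Suppose UI samples from a kernel $\hat K$ built independently of the calibration and test data. Then Theorem 2 holds with $\alpha$ in (1) replaced by*
$$\alpha+\mathbb E\Big[p(Z)\,\sup_I\big(\hat K(I\mid Z)-K(I\mid Z)\big)\Big],$$
*where $I$ ranges over closed intervals.*

*(b) Suppose $K(\cdot\mid z)$ depends only on which of finitely many known clusters contains $z$. Give each corrupted calibration sample the next unused clean reference residual of its cluster, or the score $+\infty$ if none is left. Then Theorem 2 and the validity part of Theorem 4 hold unchanged, for a reference set of any size.*

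### 3.4 When the labels are vectors

Tripling works in every dimension, whereas smaller factors can fail completely.

**Proposition 2.** *Let the labels lie in a separable Banach space, and run UI with the score $\|y-\hat f(x)\|$. Then $\mathbb P(\|Y-\hat f(X)\|\le3Q)\ge1-2\alpha$. In $\mathbb R^d$ with the maximum norm and $d>1/\alpha$, there is a distribution on which the coverage tends to zero if $3$ is replaced by any smaller constant.*

Both propositions are proved in Appendix A.5.

## 4 Numerical illustration

The table evaluates the exact worst-case coverage of UI at $\alpha=0.1$. All entries follow from (1), with no simulation.

| Factor $1+2\theta$ | $N$ | No structural assumption | The same, with 20% of labels corrupted | Condition (A) everywhere |
|---|---|---|---|---|
| $1$ | $\infty$ | 36.8% | 75.0% | 80.0% |
| $[5/3,\,2)$ | 2 | 55.3% | 77.5% | 84.0% |
| $[2,\,3)$ | 1 | 67.3% | 78.6% | 85.0% |
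| $\ge3$ | 0 | 80.0% | 80.0% | 86.7% |

To gauge the cost of Theorem 4, suppose that 20% of the labels are corrupted and that clean and imputed scores both have the law $|\mathcal N(0,1)|$. As $n\to\infty$, the UI threshold tends to $1.64$. Re-weighted UI with $(c,\lambda,\mu)=(1,5,1/5)$ stops at tail probability $1/30$, which gives the threshold $2.13$. Running UI at level $\alpha^2/4$ would give $3.02$.

## 5 Discussion and impact statement

We determined the worst-case coverage of UI outside its structural assumptions, and used the answer to restore $1-\alpha$ coverage without them. Dropping the density condition at most doubles the miscoverage. Dropping condition (A) as well changes its order from $\alpha$ to $\sqrt\alpha$. A user who cannot check that condition should therefore not rely on the nominal level of unmodified UI.

The guarantees still require $(X,Y)\perp M\mid Z$ and some access to the residual distribution. Re-weighted UI pays for its validity with longer intervals, and we do not claim that they are the shortest possible on each distribution. The worst case under the density condition alone remains open, and we have not evaluated the method on real data.

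## Appendix A. Theoretical results

### A.1 Two decoupling inequalities

We use the following elementary facts. Since $k\mapsto k/(k+1)$ is increasing and concave, $\kappa(k,k')\le\kappa_N$ whenever $k+k'\le N$. The function $\Phi_N$ is convex, differentiable and increasing. It is linear on $[t_N,1]$, with $\Phi_N(0)=0$ and $\Phi_N(1)=1/\kappa_{N+2}$. Hence
$$\kappa_N\Phi_N(u)\le u^2,\qquad \Phi_N(u)\le\frac u{\kappa_{N+2}}\le\frac u2 .\tag{3}$$
Finally, $t_N\le\kappa_N/\kappa_{N+2}$ gives $\Phi_N'\le2/\kappa_{N+2}\le1$.

We begin with the mass-shifting argument of Motzkin and Straus (1965).

**Lemma 1.** *Let $A$ be a symmetric matrix and $v$ a vector. The function $\frac12x^\top Ax-v^\top x$ has a minimizer over probability vectors such that $2A_{ij}<A_{ii}+A_{jj}$ for all distinct $i,j$ in its support.*

*Proof.* Take a minimizer with the smallest support. If the inequality fails for $i,j$, the function is concave along the segment obtained by moving mass between $i$ and $j$. One endpoint of this segment is then a minimizer with smaller support. ∎

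The next lemma is the core of the paper.

**Lemma 2.** *Let $I$ be a random nonempty closed interval of length at most $w$, where $w<\infty$ if $\theta>0$. Let $E$ be a real random variable, arbitrarily dependent on $I$, and let $E'$ be a copy of $E$ independent of $I$. Then*
$$\mathbb P(E'\notin I)\ \ge\ \Phi_N\big(\mathbb P(\operatorname{dist}(E,I)>\theta w)\big).$$

*Proof.* **Step 1: reduction to a finite problem.** It suffices to treat laws of $(I,E)$ with finite support. Indeed, apply that case to the empirical law of $m$ independent copies and take expectations. By Jensen's inequality, this gives the claim with an extra $1/m$ on the left. Then let $m\to\infty$.

Let the atoms be $(I_i,e_i)$, with $I_i=[l_i,r_i]$ and probability vector $x^\circ$. Call an atom *bad* if $\operatorname{dist}(e_i,I_i)>\theta w$. For a probability vector $x$, let $\gamma(x)$ be the mass of the bad atoms, and let
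$$\beta(x)=\tfrac12\sum_{i,j}x_ix_jD_{ij},\qquad D_{ij}=\mathbf 1\{e_j\notin I_i\}+\mathbf 1\{e_i\notin I_j\}.$$
We must show that $\beta(x^\circ)\ge\Phi_N(\gamma(x^\circ))$. Put $s=\Phi_N'(\gamma(x^\circ))$, so that $\Phi_N(u)-su$ is minimized at $u=\gamma(x^\circ)$. It is then enough to find some $u\in[0,1]$ with
$$\min_x\{\beta(x)-s\gamma(x)\}\ \ge\ \Phi_N(u)-su .\tag{4}$$
Choose a minimizer $x$ as in Lemma 1, and discard the atoms outside its support.

**Step 2: gaps on the same side are disjoint.** Call an atom *upper* if $e_i>r_i$, with *gap* $(r_i,e_i)$. Call it *lower* if $e_i<l_i$, with gap $(e_i,l_i)$. Such atoms have $D_{ii}=2$, so any two distinct ones have $D_{ij}\le1$ by Lemma 1.

Let $i\ne j$ be upper atoms with $e_i\ge e_j$. Then $e_i>r_j$, so $e_i\notin I_j$. Therefore $D_{ij}=1$ and $e_j\in I_i$, which gives $e_j\le r_i$. The same reasoning applies to lower atoms. Thus two distinct atoms on the same side have $D_{ij}=1$ and disjoint gaps.

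The gap of a bad atom is longer than $\theta w$. If $\theta>0$ and an interval of length at most $w$ contains $k\ge1$ disjoint bad gaps, then $k\theta w<w$, so $k\le N$. For $\theta=0$ the bound $k\le N$ is trivial.

**Step 3: the case in which some atom has $e_0\in I_0$.** Here $D_{00}=0$. Lemma 1 gives $2D_{0j}<D_{jj}\le2$ for every other atom $j$. Hence $D_{0j}=0$, which means that $e_j\in I_0$ and $e_0\in I_j$. All upper gaps therefore lie in $(e_0,r_0)$, and all lower gaps lie in $(l_0,e_0)$.

Let $k_+,k_-$ be the numbers of bad upper and bad lower atoms, and let $\gamma_+,\gamma_-$ be their masses. By Step 2, $k_++k_-\le N$. If there are no bad atoms, (4) holds with $u=0$. Otherwise, keep in $\beta$ only the pairs of bad atoms on the same side, and apply the Cauchy–Schwarz inequality twice:
$$2\beta(x)\ \ge\sum_{\pm:\,k_\pm\ge1}\Big(\gamma_\pm^2+\frac{\gamma_\pm^2}{k_\pm}\Big)\ \ge\ \frac{2\gamma(x)^2}{\kappa(k_+,k_-)}\ \ge\ \frac{2\gamma(x)^2}{\kappa_N}.$$
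By (3), inequality (4) holds with $u=\gamma(x)$.

**Step 4: the case in which every atom is upper or lower.** Write $x_+,x_-$ for the total masses of the two sides. Define
$$F_1(x)=\sum_{i\text{ upper},\,j\text{ lower}}x_ix_j\mathbf 1\{e_i\notin I_j\},\qquad F_2(x)=\sum_{i\text{ upper},\,j\text{ lower}}x_ix_j\mathbf 1\{e_j\notin I_i\}.$$
By Step 2,
$$2\beta(x)=x_+^2+x_-^2+\sum_ix_i^2+2F_1(x)+2F_2(x).$$
Reflecting the real line exchanges $F_1$ and $F_2$, so we may assume $F_1(x)\le F_2(x)$. Then $\beta(x)\ge\tilde\beta(x)$, where
$$2\tilde\beta(y)=y_+^2+y_-^2+\sum_iy_i^2+4F_1(y).$$

Apply Lemma 1 a second time, now to $\tilde\beta-s\gamma$ on the remaining atoms, and let $y$ be the resulting minimizer. We have $\beta(x)-s\gamma(x)\ge\tilde\beta(y)-s\gamma(y)$. By (3), inequality (4) will follow with $u=\gamma(y)$ once we show that
$$\tilde\beta(y)\ge\gamma(y)/\kappa_{N+2}.\tag{5}$$

From now on, consider only atoms in the support of $y$. If they all lie on one side, then $\tilde\beta(y)\ge1/2$ and (5) holds. So suppose both sides are present. The matrix of $\tilde\beta$ has diagonal entries $2$, and entry $2\cdot\mathbf 1\{e_i\notin I_j\}$ for upper $i$ and lower $j$. Lemma 1 therefore gives
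$$e_i\in I_j\qquad\text{for every upper }i\text{ and lower }j.$$

Let $l_{\min},l_{\max}$ be the extreme values of $l_j$ over lower atoms. Let $e_{\min},e_{\max}$ be the extreme values of $e_i$ over upper atoms. The last display shows that $l_{\max}\le e_{\min}$. It also shows that $[l_{\min},e_{\max}]$ lies in a single $I_j$, and so has length at most $w$.

By Step 2, all lower gaps except the leftmost lie in $[l_{\min},l_{\max}]$, and all upper gaps except the leftmost lie in $[e_{\min},e_{\max}]$. Let $k_\pm$ be the number of bad atoms on each side, or $1$ if that side has none. Then $[l_{\min},e_{\max}]$ contains at least $k_++k_--2$ disjoint bad gaps, so
$$k_++k_-\le N+2 .$$

Let $\gamma_\pm\le y_\pm$ be the bad masses under $y$. Put $q_\pm=k_\pm/(k_\pm+1)$, $\tau=1/(q_++q_-)$ and $h_\pm=\tau/(k_\pm+1)\le\tau/2$. Bounding each square by a tangent line gives
$$\begin{aligned}y_\pm^2+\frac{\gamma_\pm^2}{k_\pm}&\ge(2\tau q_\pm y_\pm-\tau^2q_\pm^2)+(2h_\pm\gamma_\pm-k_\pm h_\pm^2)\\&=2\tau y_\pm-2h_\pm(y_\pm-\gamma_\pm)-\tau^2q_\pm\\&\ge\tau y_\pm+\tau\gamma_\pm-\tau^2q_\pm .\end{aligned}$$
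By Cauchy–Schwarz, $2\tilde\beta(y)$ is at least the sum of the left side over the two signs. Since $y_++y_-=1$ and $\tau(q_++q_-)=1$, we get $2\tilde\beta(y)\ge\tau\gamma(y)$. Finally, $\tau=2/\kappa(k_+,k_-)\ge2/\kappa_{N+2}$, which proves (5). ∎

Under condition (A), a routine Turán-type bound is enough.

**Lemma 3.** *Let $R,R'$ be i.i.d., let $\ell\in[0,\infty]$, and let $d>\theta\ell$. Then*
$$\mathbb P(d\le R'-R\le d+\ell)\le\frac12-\frac1{2N+4}.$$

*Proof.* By symmetry, it suffices to show that $\mathbb P(d\le|R-R'|\le d+\ell)\le1-1/(N+2)$. This is trivial if $N=\infty$. Otherwise, the sampling argument of Step 1 lets us assume finitely many atoms $r_i$.

Apply Lemma 1 with $A_{ij}=-\mathbf 1\{d\le|r_i-r_j|\le d+\ell\}$ and $v=0$. The probability is maximized by a law $x$ on $k$ atoms whose pairwise distances all lie in $[d,d+\ell]$. Its value there is $1-\sum_i x_i^2\le1-1/k$. Since $(k-1)d\le d+\ell$ and $d>\theta\ell$, we have $k-2\le N$. ∎

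### A.2 Coverage of uncertain imputation

*Proof of Theorem 2.* Impute the test label by the same rule as the calibration labels, using a fresh $E'\sim K(\cdot\mid Z)$, and call the result $\bar Y$. The $n+1$ imputed scores are i.i.d., so
$$\mathbb P(\bar Y\notin C(X))\le\alpha.\tag{6}$$
The rest of the proof uses only (6) and the independence of $(C,w)$ from the test sample and $E'$. Define
$$u(z)=\mathbb P(Y\notin C_\theta(X)\mid Z=z),\qquad\beta(z)=\mathbb P(G+E'\notin C(X)\mid Z=z).$$
Given $Z$, the indicator $M$ is independent of $(X,Y,E',C)$. Since $C\subseteq C_\theta$, inequality (6) yields
$$\mathbb E\big[(1-p(Z))\,u(Z)+p(Z)\,\beta(Z)\big]\le\alpha.$$
We show that $\beta(z)\ge\phi_z(u(z))$. Then $u$ is feasible in (1), and so $\mathbb E\,u(Z)\le W$. All probabilities below are conditional on $Z=z$.

*Case $z\in\mathcal Z_\emptyset$.* Condition also on $(C,w)$, and apply Lemma 2 to $I=[a(X)-G,\ b(X)-G]$. (If $\theta w=\infty$, the widened interval never misses and the inequality is trivial.) Averaging over $(C,w)$ with Jensen's inequality gives $\beta(z)\ge\Phi_N(u(z))$.

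For the other two cases, note that under (A) the triple $(g^*(X,z),a(X),b(X))$, the error $R$ and the noise $\varepsilon$ are mutually independent. We may write $E'=\varepsilon'-R'$, where $(\varepsilon',R')$ is an independent copy of $(\varepsilon,R)$. Then
$$G+E'=\big(g^*(X,z)+\varepsilon'\big)+(R-R').$$
Hence $(G+E',a(X),b(X))$ has the law of $(Y+\Delta,a(X),b(X))$, where $\Delta$ is distributed as $R-R'$ and is independent of $(Y,a(X),b(X))$.

*Case $z\in\mathcal Z_A$.* Put $d=\operatorname{dist}(Y,C(X))$ and $\ell=b(X)-a(X)\le w$. The event $\{d>\theta\ell\}$ has probability at least $u(z)$. On this event, $Y+\Delta\in C(X)$ requires a step toward the interval of size between $d$ and $d+\ell$. Conditioning on $(Y,a(X),b(X))$ and applying Lemma 3 gives $\beta(z)\ge(\frac12+\frac1{2N+4})\,u(z)$.

*Case $z\in\mathcal Z_{AB}$.* Let $T=Y-b(X)$. The variable $\Delta$ is symmetric, and $|\Delta|$ is at most the diameter of the support of $R$. For $r>0$ in this range, (B) gives
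$$\begin{aligned}\mathbb P(T+\Delta>0\mid|\Delta|=r)&=\mathbb P(T>0)+\tfrac12\big[\mathbb P(-r<T\le0)-\mathbb P(0<T\le r)\big]\\&\ge\mathbb P(T>0).\end{aligned}$$
For $r=0$ the two probabilities are equal. The lower endpoint is treated in the same way. Adding the two disjoint events gives $\beta(z)\ge\mathbb P(Y\notin C(X))\ge u(z)$. ∎

*Proof of Corollary 1.* If $\rho=0$, then $W=\alpha$. Otherwise, take a feasible $u$ and put
$$v=\mathbb E\big[p(Z)\,u(Z)\,\mathbf 1\{Z\notin\mathcal Z_{AB}\}\big]/\rho\in[0,1].$$
By (3), $\phi_z\ge\Phi_N$ for every $z$. Jensen's inequality then gives
$$\big(\mathbb E\,u(Z)-\rho v\big)+\rho\,\Phi_N(v)\le\alpha,$$
where the first term is nonnegative. Thus $\Phi_N(v)\le\alpha/\rho$ and $\mathbb E\,u(Z)\le\alpha+\rho(v-\Phi_N(v))$. The last expression is nondecreasing in $v$, because $\Phi_N'\le1$. Inserting the largest admissible $v$ gives the bound.

For equality, let $u$ equal this $v$ on $\{p=1\}$, and spend the remaining budget $\alpha-\rho\,\Phi_N(v)$ on $\{p=0\}$. ∎

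### A.3 Extremal distributions

*Proof of Theorem 3.* Suppose first that $N<\infty$. Set $d=2/N$ if $N\ge1$, and $d=2\theta+1$ if $N=0$. In both cases $d>2\theta$ and $Nd\le2$.

We define several laws of a pair $(G,E)$, which we call blocks. In each block, either $|G+E|\le1$ or $|G+E|=1+d$. For each we record
$$\gamma=\mathbb P(|G+E|=1+d),\qquad\beta=\mathbb P(|G+E'|>1),$$
where $E'$ is an independent copy of $E$.

*Point blocks.* The atom $(0,0)$ has $\gamma=\beta=0$. The atom $(1+d,0)$ has $\gamma=\beta=1$.

*Independent-error block.* Let $R$ be uniform on $\{0,d,\dots,(N+1)d\}$, and set $(G,E)=(1+d+R,\,-R)$. Then $G+E'=1+d+R-R'$ lies in $[-1,1]$ exactly when $R'>R$. Hence $\gamma=1$ and $\beta=\frac12+\frac1{2N+4}$.

*Quadratic block with parameter $u\in[0,1]$, for $N\ge1$.* Let $k_+=\lceil N/2\rceil$ and $k_-=\lfloor N/2\rfloor$. Put mass $1-u$ on $(1-k_+d,\,0)$, and use the further atoms
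$$\big(1-(i-1)d,\ id\big),\quad 1\le i\le k_+,\qquad\qquad\big(-1+(j-1)d,\ -jd\big),\quad1\le j\le k_- .$$
Each atom of the first family has mass $2u/(\kappa_N(k_++1))$, and each atom of the second has mass $2u/(\kappa_N(k_-+1))$. These masses sum to $u$, so $\gamma=u$.

Every cross sum involving the atom $(1-k_+d,0)$ lies in $[-1,1]$, because $(k_++k_-)d=2$. Cross sums between the two families equal $\pm(1-(i+j-1)d)$, and also lie in $[-1,1]$. Within a family, pairing the $G$ of index $i$ with the $E$ of index $i'$ gives $\pm(1+(i'-i+1)d)$. This leaves $[-1,1]$ exactly when $i'\ge i$. Therefore
$$\beta=\sum_\pm\frac{k_\pm(k_\pm+1)}2\left(\frac{2u}{\kappa_N(k_\pm+1)}\right)^2=\frac{u^2}{\kappa_N}.$$
For $N=0$ we need only the parameter $u=0$, and we take the atom $(0,0)$.

*Saturated block.* Let $k_+=\lceil N/2\rceil+1$ and $k_-=\lfloor N/2\rfloor+1$. Use only the atoms
$$\big(1-(i-1)d,\ id\big),\quad1\le i\le k_+,\qquad\qquad\big(-1+(j-2)d,\ -(j-1)d\big),\quad1\le j\le k_-,$$
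with masses $2/(\kappa_{N+2}(k_\pm+1))$ respectively. Cross sums between the families equal $\pm(1-(i+j-2)d)$, and lie in $[-1,1]$ because $i+j-2\le N$. Within a family the rule is as before. Hence $\gamma=1$ and $\beta=1/\kappa_{N+2}$.

Now take a function $u$ that is feasible in (1) and has $\mathbb E\,u(Z)>W-\delta$. Multiplying it by a constant slightly below one preserves this inequality. It also makes the constraint strict, since each $\phi_z$ is convex and vanishes at zero. Use the appended uniform variable to select a block as follows.

- On $\mathcal Z_{AB}$, select $(1+d,0)$ with probability $u(z)$, and otherwise $(0,0)$.
- On $\mathcal Z_A$, select the independent-error block with probability $u(z)$, and otherwise $(0,0)$.
- On $\mathcal Z_\emptyset$, select the quadratic block with parameter $u(z)$ if $u(z)\le t_N$. If $u(z)>t_N$, select the saturated block with probability $(u(z)-t_N)/(1-t_N)$, and otherwise the quadratic block with parameter $t_N$.

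Given $Z=z$, the selected block has mean $\gamma$ equal to $u(z)$ and mean $\beta$ equal to $\phi_z(u(z))$.

Draw $X=(G,E)$ from the selected block, independently of $M$ given the PI. Set $\hat g=G$ and $Y=g^*=G+E$, so that $\varepsilon=0$. The interval $C=[-Q,Q]$ is independent of the test sample. In the point blocks and the independent-error block, $g^*$ is constant, so (A) holds. In the point blocks $R=0$, so (B) holds vacuously.

The probability that an imputed score exceeds $1$ equals the left side of the constraint in (1), which is below $\alpha$. By the law of large numbers, $\mathbb P(Q\le1)\to1$. When $Q\le1$, the set $C_\theta$ lies in $[-1-2\theta,\,1+2\theta]$ and misses every label with $|Y|=1+d$. Such labels have probability $\mathbb E\,u(Z)>W-\delta$.

If $\theta=0$, run the same construction with a large finite integer in place of $N$. As this integer grows, the corresponding functions $\phi_z$ converge uniformly to those for $N=\infty$. The constraint therefore remains strict. ∎

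### A.4 Re-weighted uncertain imputation

*Proof of Theorem 4.* Assume (2). Define $L_{n+1}$ from the test sample and a fresh residual $E'$, and set $L_i(\infty)=0$ for all $i$.

Fix $t<\infty$, condition on $Z=z$, and let $I=\{e:\mathcal S(X,G+e)\le t/c\}$. If $\theta>0$, this interval has length $w=2t/c$. For every $\theta\ge0$, the event $\{\mathcal S(X,Y)>t\}$ equals $\{\operatorname{dist}(E,I)>\theta w\}$. Lemma 2 and (2) give
$$\mathbb P(\mathcal S(X,Y)>t\mid Z=z)\le\lambda\,\mathbb P\big(c\,\mathcal S(X,G+E')>t\mid Z=z\big)+\mu .$$
Since $M$ is independent of $(X,Y,E')$ given $Z$, it follows that
$$\mathbb P(\mathcal S(X,Y)>t)\le\mathbb E\,L_{n+1}(t).$$
This also holds at $t=\infty$. As $Q^{\rm R}$ is independent of the test sample and $E'$, the miscoverage is at most $\mathbb E\,L_{n+1}(Q^{\rm R})$.

We bound this by the argument of conformal risk control (Angelopoulos et al., 2024). The functions $L_i$ are i.i.d., nonincreasing, right-continuous and at most $\lambda+\mu$. Let $Q^*$ be the smallest $t\in[0,\infty]$ with $\sum_{i=1}^{n+1}L_i(t)\le\alpha(n+1)$. Then $Q^*\le Q^{\rm R}$, and $Q^*$ is symmetric in the $n+1$ functions. Hence
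$$\mathbb E\,L_{n+1}(Q^{\rm R})\le\mathbb E\,L_{n+1}(Q^*)=\frac1{n+1}\,\mathbb E\sum_{i=1}^{n+1}L_i(Q^*)\le\alpha .$$

Conversely, suppose (2) fails at some $u$, and choose $\alpha$ with $\lambda\Phi_N(u)+\mu<\alpha<u$. Use the blocks of Appendix A.3 with $p\equiv1$, $\mathcal Z_\emptyset=\mathcal Z$ and the constant function $u$. If $\theta=0$, use a large finite integer in place of $N$. Then
$$\mathbb E\,L_i(c)=\lambda\,\mathbb P(\bar S_i>1)+\mu<\alpha,$$
so $\mathbb P(Q^{\rm R}\le c)\to1$. But $|Y|=1+d>c$ with probability $u>\alpha$, so the guarantee fails for large $n$. ∎

### A.5 Unknown residual distributions and vector labels

*Proof of Proposition 1.* (a) Given $\hat K$, split conformal prediction misses a test label imputed from $\hat K$ with probability at most $\alpha$. A corrupted test label is covered exactly when its sampled residual lies in the interval $C(X)-G$. Replacing $\hat K$ by $K$ therefore raises the miss probability by at most the stated expectation. This gives (6) with the enlarged level, and the rest of the proof is unchanged.

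(b) Given the PI values and corruption indicators of the reference set, its clean residuals are independent, and each has the law $K$ of its cluster. Extend the list of each cluster to an infinite i.i.d. sequence. Reading residuals from the extended lists gives exact independent draws from $K$.

The actual scores agree with these ideal ones, except that some are replaced by $+\infty$. This can only increase $Q$ and $Q^{\rm R}$. Hence both (6) and the guarantee of Theorem 4 are preserved. ∎

*Proof of Proposition 2.* Condition on $Q$ and on $Z=z$, and let $U=G-\hat f(X)$. Write $u\sim e$ if $\|u+e\|\le Q$. Put
$$q=\mathbb P(U\sim E'),\qquad d_1(u)=\mathbb P(u\sim E),\qquad d_2(e)=\mathbb P(U\sim e).$$
By Jensen's inequality,
$$\mathbb E\big[\mathbf 1\{U\sim E'\}\,(d_1(U)+d_2(E'))\big]=\mathbb E\,d_1(U)^2+\mathbb E\,d_2(E)^2\ge2q^2 .$$
If $q>0$, there is therefore a pair $u_0\sim e_0$ with $d_1(u_0)+d_2(e_0)\ge2q$. The identity
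$$U+E=(U+e_0)+(u_0+E)-(u_0+e_0)$$
shows that $\|U+E\|\le3Q$ whenever $U\sim e_0$ and $u_0\sim E$. The union bound gives $\mathbb P(\|U+E\|>3Q)\le2(1-q)$, which is also trivially true when $q=0$. Averaging over $Q$, $Z$ and $M$, and using (6), bounds the miscoverage by $2\alpha$.

For the second claim, let all labels be corrupted and let $\hat f=0$. Let $X$ be uniform on the standard basis of $\mathbb R^d$, and set $G=2X-(1,\dots,1)$ and $E=2X$. Then $\|Y\|_\infty=3$ always. On the other hand, $\|G+E'\|_\infty=1$ except on an event of probability $1/d<\alpha$. So $\mathbb P(Q=1)\to1$, and the coverage tends to zero for every factor below $3$. ∎

## Appendix B. Additional related work

Deriving probability inequalities from extremal graph theory goes back to Katona (1969), and Lemmas 1 and 3 are standard instances of the method of Motzkin and Straus (1965). The closest analogue of Lemma 2 that we know is the 123 theorem of Alon and Yuster (1995). It compares small-ball probabilities of a difference of i.i.d. variables at two radii, and its optimal constant is also a step function. Lemma 2 instead compares an arbitrarily dependent pair with its independent version. Its case $\theta=0$ also follows by swapping the residuals of two independent copies, and may be folklore. To our knowledge, the full family $\Phi_N$ is new. Sharp comparisons of dependent and independent sums through second moments are given by de la Peña et al. (2025).

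When both marginal distributions are known, sharp bounds on the distribution of a sum are due to Makarov (1981). Ji et al. (2023) develop inference for such bounds with covariates, and Liu et al. (2025) construct conformal sets for partially identified, interval-valued labels. Our bounds start from a single probability computed under independence, which is the quantity that UI calibrates. The overall picture resembles that of the jackknife+ (Barber et al., 2021), which has near-nominal coverage under a stability assumption and a weaker sharp guarantee without it.
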